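# On the Number of Latent Variables Needed to Make a Sum-Product Network Selective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmentation of Peharz, Gens, Pernkopf and Domingos attaches one latent variable (LV) to every sum node of a sum-product network (SPN). The result is a selective SPN with the original distribution as its marginal. We determine how many LVs are needed when any selective SPN of size at most $T$ with this marginal may be used. Consider complete and decomposable SPNs of size $s$ over $n$ binary variables, with $s\ge Cn$ and $s^5\le T\le 2^{n/C}$ for an absolute constant $C$. The worst-case number of binary LVs is
$$\Theta\!\left(\frac{n}{\log T}\,\log\frac{s\log T}{n}\right).$$
For a budget $T=s^a$ with fixed $a\ge5$, the worst case over all $n$ is $\Theta(s\log\log s/\log s)$. The lower bound uses no complexity assumption, and it also holds for the posterior entropy of the LVs. It rests on the fact that weakly coupled Ising models are easy to approximate with sums but hard to approximate with maxima.

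## 1 Introduction

Sum-product networks [1] are probabilistic models in which marginals are computed in one pass over the network. Maximization is equally easy when the network is *selective* [2], [3], and latent variables (LVs) are the standard way to obtain this property. The simplest example is a mixture,
$$p(\mathbf x)=\sum_z w_z\,p_z(\mathbf x).$$
Its components may overlap. Once the index $z$ is made a variable of the model, every complete assignment belongs to just one component.

Peharz et al. [2] extended this step to all SPNs. Their *augmented SPN* has one LV per sum node, is selective, and marginalizes to the original model. For an SPN of size $s$, it has size $O(s^2)$ and may contain $\Theta(s)$ latent bits. The number of latent bits matters because the Viterbi algorithm maximizes over the LVs where the model sums over them. With $b$ bits, the two results differ by a factor of at most $2^b$.

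Augmentation is only one way to introduce LVs. We could attach them to larger parts of the network, share them between sums, or rebuild the network entirely. A table of size $O(2^n)$ over the $n$ model variables needs no LVs at all. How many are needed between these extremes?

We answer this question up to a constant factor, for binary model variables, $s\ge Cn$, and size budgets $s^5\le T\le 2^{n/C}$. The worst-case number of latent bits is of order
$$\Lambda(n,s,T):=\frac{n}{\log T}\,\log\frac{s\log T}{n}.\tag{1}$$
Thus a fixed polynomial budget improves on the $\Theta(s)$ bits of augmentation by a factor of order $\log s/\log\log s$, and by no more. When $s\ge n^2$, a budget $s^a$ in the stated range requires $\Theta(n/a)$ bits.

The main contribution is the lower bound, which says more than that the latent space is large. For each budget we construct a strictly positive distribution with the following property. In every selective SPN within the budget that has this marginal, and for all but an exponentially unlikely set of observations, even the best latent state has posterior probability $2^{-\Omega(\Lambda)}$.

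The rest of this section fixes notation and reviews related work. Section 2 constructs models with few LVs, and Section 3 gives the lower bound. Section 4 combines the two and treats hidden Markov models. Section 5 concludes. The proofs are in the Appendix.

### 1.1 Background and Notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The set $\mathbf X$ consists of $n$ *model* random variables (RVs) with values in $\{-1,1\}$. A set $\mathbf Z$ of LVs has a finite joint state space $\mathbf{val}(\mathbf Z)$.

An SPN $\mathcal S$ is a rooted acyclic directed graph. Its leaves are indicator variables (IVs) for the states of single RVs. Its internal nodes are products and sums with non-negative weights. Its *size* is the number of nodes plus edges. The *scope* $\mathbf{sc}(\mathsf N)$ is the set of RVs occurring at or below the node $\mathsf N$, and we put $|\mathsf N|:=|\mathbf{sc}(\mathsf N)|$.

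All SPNs in this paper are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). An SPN is *selective* if, for all weights and all complete assignments, each sum has at most one non-zero child. The distribution of $\mathcal S$ is $p_{\mathcal S}\propto\mathcal S$. We allow unnormalized weights, since they can be normalized without changing the graph or the distribution [4].

An *induced tree* [5] is obtained by starting at the root and keeping one outgoing edge of each sum reached and all outgoing edges of each product reached. It contains exactly one IV per RV, so it determines an assignment. Its *weight* is the product of its sum-weights. The value of an SPN at an assignment is the total weight of the induced trees with that assignment.

For an SPN $\mathcal S'$ over $\mathbf X\cup\mathbf Z$, the *Viterbi value* $V_{\mathcal S'}(\mathbf x)$ is the largest weight of an induced tree that assigns $\mathbf x$ to $\mathbf X$, or $0$ if there is none. This is the output of the max-product network of [2] under evidence $\mathbf x$. A selective SPN has at most one induced tree per complete assignment, so in that case
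$$V_{\mathcal S'}(\mathbf x)=\max_{\mathbf z}\mathcal S'(\mathbf x,\mathbf z).\tag{2}$$

An SPN is in *binary form* if each product has exactly two children. Splitting larger products and bypassing unary ones turns an SPN of size $s$ into one in binary form with at most $s$ nodes. We keep any parallel sum edges that arise, so the weights and assignments of the induced trees are unchanged.

### 1.2 Related Work

Selectivity is called determinism in knowledge compilation. Enforcing it without additional variables can cost exponential size, both for Boolean circuits [6] and for arithmetic circuits [7]. The closest work to our question is by Oztok and Darwiche [8]. They represent Boolean functions as projections of deterministic circuits with auxiliary variables, and show that one such variable can save exponential size. These results separate zero auxiliary variables from a positive number. To our knowledge, the number needed under a size budget has not been determined before.

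Shih et al. [9] study the size cost of restoring completeness, which is the task of the twin sums in [2]. Conaty et al. [10] bound the loss of the max-product algorithm by the product of the fan-ins of all sums. This product is the number of latent states of the augmented SPN. They and Mei et al. [11] also show that approximating the most probable explanation (MPE) within $2^{s^\varepsilon}$ is NP-hard for each $\varepsilon<1$. Our lower bound concerns representations and is unconditional.

Our upper bound uses the frontier decomposition of Valiant et al. [12]. Kumar et al. [13] applied it by scope size, writing a multilinear circuit as a sum of $s^{O(n/d)}$ products of functions of $O(d)$ variables. We add a finer count of the terms and an encoding of them by LVs inside a small selective SPN.

In the lower bound, exchanging subtrees is a classical device for monotone circuits [14]. Approximation by max-plus circuits is studied in [15], and expanders are used against decomposable circuits in [16]. Our use of concentration of measure resembles arguments for the gap-Hamming problem [17]. What we add is a small SPN for weakly coupled expanders, together with an exchange performed in many blocks at once, so that the losses in the blocks accumulate.

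## 2 Selective Extensions

We first isolate the two properties of augmentation that we want to keep.

**Definition 1 (Selective Extension).** A *selective extension* of an SPN $\mathcal S$ over $\mathbf X$ is a selective SPN $\mathcal S'$ over $\mathbf X\cup\mathbf Z$ with $\sum_{\mathbf z}\mathcal S'(\mathbf x,\mathbf z)=\mathcal S(\mathbf x)$ for all $\mathbf x$. Its number of *latent bits* is $\log|\mathbf{val}(\mathbf Z)|$.

The augmented SPN is a selective extension for every choice of normalized twin-weights [2]. In general, the graph of $\mathcal S'$ need not resemble that of $\mathcal S$.

### 2.1 Skeletons

Let $\mathcal S$ be in binary form and fix an integer $d\ge2$. Any non-negative function of at most $d$ model RVs has a selective SPN of size $O(2^d)$, obtained by branching on one RV after another. We call this its *table*. Tables need no LVs, so we only have to record how an induced tree is divided into tables.

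Call $\mathsf N$ *small* if $|\mathsf N|\le d$, and *large* otherwise. Name the children of each product $\mathsf P$ as $\mathsf P^+$ and $\mathsf P^-$, with $|\mathsf P^+|\ge|\mathsf P^-|$. A *heavy path* is a directed path, possibly of length zero, that uses only sum edges and edges $\mathsf P\to\mathsf P^+$.

For large $\mathsf N$, the *frontier* $F(\mathsf N)$ consists of the products $\mathsf P$ that are reachable from $\mathsf N$ by a heavy path and satisfy
$$|\mathsf P|>|\mathsf N|-d\ge|\mathsf P^+|.$$

**Definition 2 (Skeleton).** The only skeleton of a small node is the empty set. The skeletons of a large node $\mathsf N$ are the sets $\{\mathsf P\}\cup K^+\cup K^-$, where $\mathsf P\in F(\mathsf N)$ and $K^\pm$ is a skeleton of $\mathsf P^\pm$. We write $\nu(\mathsf N)$ for the number of skeletons of $\mathsf N$.

**Lemma 1.** *Let $\mathsf N$ be large.*

1. *The frontier is non-empty, and there are non-negative functions $g_{\mathsf N,\mathsf P}$ of the fewer than $d$ RVs in $\mathbf{sc}(\mathsf N)\setminus\mathbf{sc}(\mathsf P)$ such that*
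$$\mathsf N=\sum_{\mathsf P\in F(\mathsf N)}g_{\mathsf N,\mathsf P}\;\mathsf P^+\,\mathsf P^-.\tag{3}$$
2. *$\nu(\mathsf N)=\sum_{\mathsf P\in F(\mathsf N)}\nu(\mathsf P^+)\,\nu(\mathsf P^-)$.*
3. *Every skeleton of $\mathsf N$ has at most $2|\mathsf N|/d-1$ elements.*

### 2.2 Encoding Skeletons by Latent Variables

A skeleton of the root is a set of at most $2n/d$ nodes. Naming them one by one would take about $(2n/d)\log s$ bits, which is wasteful when $s$ is close to $n$. Instead, we give each sum (3) a prefix code adapted to the numbers $\nu$. Different branches write their code words into the same LVs.

**Theorem 1.** *Let $\mathcal S$ be an SPN of size at most $s$ over $n$ binary RVs, and let $d\ge2$ be an integer. Then $\mathcal S$ has a selective extension of size $O(s^4+s^22^d)$ with $b$ binary LVs, where*
$$b\le\frac{2n}{d}\log\frac{esd}{n}\le\frac{2s}{d}\log(ed).$$

## 3 A Lower Bound on the Latent Information

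A max-product network cannot benefit from weak interactions. Raising all its weights to a positive power raises its output to that power, so weak and strong couplings are equally hard for it. An SPN can benefit, because many weak interactions can be imitated by a mixture whose components each contain only a few. We now make this difference quantitative.

### 3.1 Weakly Coupled Ising Models

Fix the constants
$$\kappa=\frac1{1500},\qquad \eta=\frac{\kappa}{256},\qquad \gamma=\frac{\kappa^2}{4000}.$$
Call the numbers $6\cdot2^j$, $j\ge0$, *admissible*. Marcus, Spielman and Srivastava [18] proved that every regular bipartite Ramanujan graph of degree at least three has a Ramanujan 2-lift. Starting from $K_{3,3}$, this gives a simple 3-regular graph $G_k$ on $k$ vertices for each admissible $k$. Its second largest eigenvalue is at most $2\sqrt2$, and $G_{2k}$ is a 2-lift of $G_k$. We use two consequences.

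- **Covering.** For admissible $p\le k$, the vertices of $G_k$ split into *fibres* of size $k/p$, one per vertex of $G_p$. The edges of $G_k$ split into *bundles*, one per edge of $G_p$. Each bundle is a perfect matching between the two corresponding fibres.
- **Expansion.** By the spectral bound on cuts [19], at least $(3-2\sqrt2)|U|(k-|U|)/k$ edges leave a vertex set $U$. This is at least $k/27$ when $k/3\le|U|\le2k/3$.

For admissible $k\le n$, let $\Gamma$ be the graph on $\mathbf X$ consisting of $m=\lfloor n/k\rfloor$ disjoint copies of $G_k$, called *blocks*, and $n-mk$ isolated vertices. An edge *agrees* under $\mathbf x$ if its endpoints have equal values. Let $\alpha(\mathbf x)$ be the number of agreeing edges of $\Gamma$.

**Definition 3 (Near-Ising Function).** A positive function $f$ on $\{-1,1\}^n$ is *near-Ising* with block size $k$ and coupling $\beta>0$ if
$$|\ln f(\mathbf x)-\beta\alpha(\mathbf x)|\le8\eta\beta n\qquad\text{for all }\mathbf x.$$

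To build such a function, consider one block. For an edge $e$ of $G_p$, let $r_e(\mathbf x)\in[0,1]$ be the fraction of agreeing edges in its bundle. Define
$$h(\mathbf x)=\sum_{D\text{ matching of }G_p}\ \prod_{e\in D}\eta\,r_e(\mathbf x),\tag{4}$$
where the empty matching is included. The bundles of a matching have disjoint scopes, so each product is decomposable. The number of terms depends only on $p$, however large the block is.

**Proposition 1.** *For admissible $p\le k\le n$, the product of the functions (4) over all blocks is near-Ising with block size $k$ and coupling $\beta=\eta p/k$. It is computed by an SPN over $\mathbf X$ of size $O(n+4^p\,n/k)$.*

### 3.2 Exchanging Subtrees

Two induced trees that share a node can trade the subtrees below it. The next lemma allows many such trades at once.

**Lemma 2.** *Suppose two induced trees of an SPN over $\mathbf X\cup\mathbf Z$ both contain the nodes $\mathsf N_1,\dots,\mathsf N_j$, and assign $\mathbf x$ and $\mathbf y$ to $\mathbf X$. Let $W$ be the set of model RVs lying in an odd number of the scopes $\mathbf{sc}(\mathsf N_i)$. Obtain $\mathbf x',\mathbf y'$ from $\mathbf x,\mathbf y$ by exchanging their values on $W$. Then there are two induced trees that assign $\mathbf x'$ and $\mathbf y'$ to $\mathbf X$ and have the same product of weights as the original two.*

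If a network is small, many optimal trees share one node that splits each block. Among these trees we can find two whose exchange destroys $\Omega(n)$ agreements. The product of the tree weights stays fixed while the product of the target values drops. Hence the Viterbi value cannot have been close to the target at both original points.

**Proposition 2.** *Let $f$ be near-Ising with block size $k$ and coupling $\beta\le\gamma/4$. Let $\mathcal S'$ be any SPN over $\mathbf X\cup\mathbf Z$ of size at most $T$, where $1\le\log T\le\gamma k$. If $V_{\mathcal S'}\le\rho f$ everywhere for some $\rho>0$, then for $\mathbf x$ drawn with probability proportional to $f$,*
$$\Pr\Big[V_{\mathcal S'}(\mathbf x)>\rho\,e^{-\kappa\beta n/16}f(\mathbf x)\Big]\le e^{-\gamma n/2}.$$

We now choose $k$ of order $\log T$, and $p$ of the largest order that the size $s$ permits.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $Cn\le s\le T\le2^{n/C}$. There is a strictly positive SPN $\mathcal S$ of size at most $s$ over $n$ binary RVs such that, for every SPN $\mathcal S'$ over $\mathbf X\cup\mathbf Z$ of size at most $T$ and every $\rho>0$ with $V_{\mathcal S'}\le\rho\,\mathcal S$ everywhere,*
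$$\Pr_{\mathbf x\sim p_{\mathcal S}}\Big[V_{\mathcal S'}(\mathbf x)\le\rho\,2^{-c\Lambda(n,s,T)}\,\mathcal S(\mathbf x)\Big]\ge1-2^{-cn}.$$

Here $\mathcal S'$ need not be selective, and $\mathbf Z$ may be empty.

## 4 The Trade-off Between Size and Latent Variables

### 4.1 General SPNs

For a selective extension, (2) shows that $V_{\mathcal S'}(\mathbf x)/\mathcal S(\mathbf x)$ is the largest posterior probability of a latent state. Theorem 2 therefore bounds the posterior entropy from below, and Theorem 1 matches this bound.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $s\ge Cn$ and $s^5\le T\le2^{n/C}$. In the worst case over SPNs of size at most $s$ on $n$ binary RVs, each of the following is $\Theta(\Lambda(n,s,T))$, with absolute implied constants:*

1. *the least number of latent bits of a selective extension of size at most $T$;*
2. *the infimum of the posterior entropy $H(\mathbf Z\mid\mathbf X)$ over these extensions.*

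*The upper bound is achieved with binary LVs.*

**Corollary 1.** *Let $T=s^a$ with $a\ge5$.*

1. *If $n\ge2$, $s\ge n^2$ and $s^a\le2^{n/C}$, the worst-case number of latent bits is $\Theta(n/a)$.*
2. *For fixed $a$ and sufficiently large $s$, the worst case over all $n$ is $\Theta\big(\frac{s\log\log s}{a\log s}\big)$.*

The lower bound tolerates large pointwise errors. Suppose that a selective SPN of size at most $T$ has a marginal within a factor $\rho=2^{c\Lambda/4}$ of the SPN $\mathcal S$ of Theorem 2, at every $\mathbf x$. Then its largest posterior probability is at most $\rho^22^{-c\Lambda}=2^{-c\Lambda/2}$, outside a set of $p_{\mathcal S}$-probability $2^{-cn}$.

Theorem 2 also limits what a change of network can do for hard EM. In every SPN of size at most $T$ that represents $p_{\mathcal S}$, the Viterbi log-likelihood of a typical sample lies $\Omega(\Lambda)$ below its true log-likelihood. This includes augmented SPNs with any twin-weights. It is a statement about values under complete evidence, and does not say that an MPE assignment is hard to find.

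### 4.2 Hidden Markov Models

The network (4) splits its scope differently in different products. For models with sufficiently many states, this feature is not needed. By a *hidden Markov model (HMM) with $M$ states* we mean a distribution
$$p(\mathbf x)\propto\mathbf u^{\top}A_1(x_1)\cdots A_n(x_n)\,\mathbf v,$$
with non-negative vectors and non-negative $M\times M$ matrices. Thus transitions may depend on time, and symbols are emitted on transitions. Such a model is an SPN of size $O(nM^2)$.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for $M\ge\max\{C,(\log T)^2\}$ and $(nM)^{10}\le T\le2^{n/C}$. In the worst case over HMMs with $M$ states and $n$ binary outputs, both quantities in Theorem 3 are $\Theta(n\log M/\log T)$.*

In this range, no selective extension improves by more than a constant factor, in the worst case, on recording one hidden state every $\Theta(\log T)$ steps.

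## 5 Conclusion

Within the range of Theorem 3, we determined how many latent bits are needed to make an SPN selective. One LV per sum node is more than necessary, but a fixed polynomial budget saves only a factor of order $\log s/\log\log s$ in the worst case. A constant fraction of the remaining bits can stay uncertain even after all model RVs are observed.

We have not optimized the constants, and the hard SPN depends on the budget $T$. We leave open the tight bound for budgets below $s^5$, and the case where the marginal only has to be close in total variation.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Part 1.** A maximal heavy path from $\mathsf N$ ends at a leaf, whose scope size is $1\le|\mathsf N|-d$. Scope sizes are constant along sum edges and decrease along product edges. Hence every such path contains exactly one element of $F(\mathsf N)$.

Expand $\mathsf N$ along heavy paths, stopping at the frontier. This gives (3), where $g_{\mathsf N,\mathsf P}$ is a sum over the heavy paths from $\mathsf N$ to $\mathsf P$. Each path contributes the product of its sum-weights and of the nodes $\mathsf Q^-$, for all products $\mathsf Q\ne\mathsf P$ on it. The scopes of these nodes partition $\mathbf{sc}(\mathsf N)\setminus\mathbf{sc}(\mathsf P)$, which has fewer than $d$ elements.

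**Part 2.** The set $\{\mathsf P\}\cup K^+\cup K^-$ determines its three parts. The node $\mathsf P$ is its unique element of largest scope, and $K^\pm$ consists of the elements with scope inside $\mathbf{sc}(\mathsf P^\pm)$.

**Part 3.** We use induction on $|\mathsf N|$, noting that $|\mathsf P^\pm|\le|\mathsf N|-d$ and $|\mathsf P^+|+|\mathsf P^-|\le|\mathsf N|$.

- If both children are small, the skeleton has $1<2|\mathsf N|/d-1$ element.
- If exactly one is large, it has at most $1+2(|\mathsf N|-d)/d-1=2|\mathsf N|/d-2$ elements.
- If both are large, it has at most $1+2|\mathsf N|/d-2$ elements. ∎

### A.2 Proof of Theorem 1

Put $\mathcal S$ in binary form, with at most $s$ nodes.

**Codes.** Let $\mathsf N$ be large. By Lemma 1(2) and Kraft's inequality, there is a prefix-free family of binary words $\omega_{\mathsf N,\mathsf P}$, $\mathsf P\in F(\mathsf N)$, of lengths
$$\ell_{\mathsf N,\mathsf P}=\left\lceil\log\frac{\nu(\mathsf N)}{\nu(\mathsf P^+)\nu(\mathsf P^-)}\right\rceil.$$
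A frontier with one element receives the empty word. Put $b(\mathsf N)=0$ for small nodes, and for large nodes put
$$b(\mathsf N)=\max_{\mathsf P\in F(\mathsf N)}\big(\ell_{\mathsf N,\mathsf P}+b(\mathsf P^+)+b(\mathsf P^-)\big).$$

Let $t(\mathsf N)$ be the largest cardinality of a skeleton of $\mathsf N$. Since $t(\mathsf N)\ge1+t(\mathsf P^+)+t(\mathsf P^-)$ for all $\mathsf P\in F(\mathsf N)$, induction gives
$$b(\mathsf N)\le\log\nu(\mathsf N)+t(\mathsf N).$$
By Lemma 1(3), a skeleton of the root $\mathsf R$ has at most $t:=2n/d\le s$ elements. Therefore $\nu(\mathsf R)\le\sum_{j\le t}\binom sj\le(es/t)^t$, and
$$b:=b(\mathsf R)\le t\log\frac{2es}{t}=\frac{2n}{d}\log\frac{esd}{n}.$$
The last expression increases with $n$ for $n\le s$. This gives the second inequality of the theorem, and in particular $b\le3s$.

**The network.** Take LVs $Z_1,\dots,Z_b$ with values in $\{0,1\}$. For $0\le i\le b-b(\mathsf N)$ we define a node $\mathsf N^{(i)}$ with scope
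$$\mathbf{sc}(\mathsf N)\cup\{Z_{i+1},\dots,Z_{i+b(\mathsf N)}\}.$$
If $\mathsf N$ is small, $\mathsf N^{(i)}$ is its table. Otherwise it is a sum with one child for each $\mathsf P\in F(\mathsf N)$. Writing $\ell=\ell_{\mathsf N,\mathsf P}$, this child is the product of

- the table of $g_{\mathsf N,\mathsf P}$;
- the IVs fixing $Z_{i+1},\dots,Z_{i+\ell}$ to $\omega_{\mathsf N,\mathsf P}$;
- the nodes $(\mathsf P^+)^{(i+\ell)}$ and $(\mathsf P^-)^{(i+\ell+b(\mathsf P^+))}$;
- the IVs fixing the remaining LVs in the scope of $\mathsf N^{(i)}$ to $0$.

Its weight is $1$. If $g_{\mathsf N,\mathsf P}$ has empty scope, we omit the table and use this constant as the weight. Let $\mathcal S'$ be the network rooted at $\mathsf R^{(0)}$.

The scopes of the listed factors partition the scope of $\mathsf N^{(i)}$, so $\mathcal S'$ is complete and decomposable. Tables are selective. Any two children of a sum $\mathsf N^{(i)}$ with $\mathsf N$ large fix some LV to different values, because the code is prefix-free. Hence $\mathcal S'$ is selective. By (3) and induction, summing $\mathsf N^{(i)}$ over its LVs gives $\mathsf N$.

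**Size.** The $O(s^2)$ tables are shared among all offsets $i$ and have total size $O(s^22^d)$. There are at most $s(b+1)$ further sums. Each has at most $s$ children, and each child has at most $b+3$ factors. They contribute $O(s^4)$. ∎

### A.3 Proof of Proposition 1

**Size.** Put $\ell=k/p$ and fix a bundle. For its $i$-th edge, let $\mathsf E_i$ compute the agreement indicator and let $\mathsf O_i$ compute the constant $1$. Both are SPNs of constant size whose scope is the two endpoints. Define
$$\mathsf U_1=\mathsf O_1,\quad \mathsf A_1=\mathsf E_1,\qquad \mathsf U_i=\mathsf U_{i-1}\mathsf O_i,\quad \mathsf A_i=\mathsf A_{i-1}\mathsf O_i+\mathsf U_{i-1}\mathsf E_i.$$
Then $\mathsf A_\ell$ is an SPN of size $O(\ell)$ computing $\ell r_e$, and its scope is the union of the two fibres. For each fibre we also build an SPN of size $O(\ell)$ computing the constant $1$. Together these have size $O(k)$.

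For a matching $D$, multiply the nodes of its bundles and of the fibres it leaves uncovered. This product is decomposable, and its scope is the whole block. Summing these products with weights $(\eta/\ell)^{|D|}$ gives $h$. There are at most $2^{3p/2}$ matchings, so the size is $O(k+p2^{3p/2})=O(k+4^p)$. Finally, multiply the $m$ blocks and a constant-one SPN for each isolated vertex.

**Approximation.** Fix $\mathbf x$ and put $y_e=\eta r_e(\mathbf x)\in[0,\eta]$. For a set $E$ of edges of $G_p$, let $\Phi(E)$ be the sum (4) restricted to matchings within $E$. For $e\in E$, the usual recurrence for matchings reads
$$\Phi(E)=\Phi(E-e)+y_e\Phi(E'),$$
where $E'$ omits $e$ and the at most four edges adjacent to it. In particular, $\Phi(E)\le(1+y_e)\Phi(E-e)$. Applying this inequality to the adjacent edges gives
$$\Phi(E')\ge(1+\eta)^{-4}\Phi(E-e)\ge(1-4\eta)\Phi(E-e).$$
Since $u-u^2\le\ln(1+u)\le u$ for $u\ge0$, we obtain
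$$y_e-5\eta^2\le\ln\frac{\Phi(E)}{\Phi(E-e)}\le y_e.$$

Remove the $3p/2$ edges one at a time, ending with $\Phi(\emptyset)=1$. The sum of the $y_e$ is $\beta$ times the number of agreeing edges in the block. The total error is at most $7.5\eta^2p=7.5\eta\beta k$. Summing over the blocks proves the claim. ∎

### A.4 Proof of Lemma 2

Let $\mathsf N$ and $\mathsf N'$ belong to one induced tree. We claim that $\mathsf N'$ lies in the subtree at $\mathsf N$ exactly when it is a descendant of $\mathsf N$ in the SPN, counting $\mathsf N$ as its own descendant.

One direction is clear. Conversely, if $\mathsf N'$ is a descendant of $\mathsf N$, their scopes intersect. By decomposability, one of the two then lies in the subtree of the other, and acyclicity determines which. This proves the claim.

Now swap the subtrees at $\mathsf N_1$ between the two given trees. The results are induced trees with the same product of weights, and their assignments are exchanged on $\mathbf{sc}(\mathsf N_1)$. By the claim, each $\mathsf N_i$ lies in both swapped subtrees or in neither. So both new trees still contain every $\mathsf N_i$, and we can continue with $\mathsf N_2,\dots,\mathsf N_j$. An RV ends up exchanged exactly when it took part in an odd number of swaps. ∎

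### A.5 Proof of Proposition 2

Let $\mu$ be the uniform measure on $\{-1,1\}^n$. We use the following fact.

> If two sets both have measure at least $e^{-r}$, their Hamming distance is at most $\sqrt{2rn}$.

To see this, let $\delta$ be the distance from a uniform point to one of the sets. McDiarmid's inequality [20] gives $\Pr[\delta\le\mathbb E\delta-t]\le e^{-2t^2/n}$. Taking $t=\mathbb E\delta$ yields $\mathbb E\delta\le\sqrt{rn/2}$. Adding the bounds for the two sets and using the triangle inequality proves the fact.

Put $\mathcal S'$ in binary form, with at most $T$ nodes, and write $V=V_{\mathcal S'}$. Let
$$\mathcal D=\{\mathbf x: V(\mathbf x)>\rho\,e^{-\kappa\beta n/16}f(\mathbf x)\}.$$
The values of $\ln f$ lie in an interval of length $(3/2+16\eta)\beta n\le2\beta n\le\gamma n/2$. So the probability in the proposition is at most $e^{\gamma n/2}\mu(\mathcal D)$. It suffices to show $\mu(\mathcal D)\le e^{-\gamma n}$. Assume the contrary.

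**Step 1: common nodes.** For each $\mathbf x\in\mathcal D$, fix an induced tree that assigns $\mathbf x$ and has weight $V(\mathbf x)>0$. For block $i$, walk down this tree from the root. At a product, move to a child whose scope contains the most RVs of the block. Stop at the first node whose scope contains at most $2k/3$ of them. A step at worst halves the count, so this node's scope contains more than $k/3$ of them.

The resulting sequence of $m$ nodes has at most $T^m\le e^{\gamma n}$ possible values. Hence there is a set $\mathcal A\subseteq\mathcal D$ with $\mu(\mathcal A)>e^{-2\gamma n}$ on which it is a fixed sequence $\mathsf N_1,\dots,\mathsf N_m$.

**Step 2: a large cut.** Say that a set *cuts* an edge if it contains exactly one endpoint. By expansion, $\mathbf{sc}(\mathsf N_i)$ cuts at least $k/27$ edges of block $i$.

Choose $I\subseteq\{1,\dots,m\}$ uniformly, and let $W$ be the symmetric difference of the sets $\mathbf{sc}(\mathsf N_i)\cap\mathbf X$, $i\in I$. An edge cut by at least one of the $m$ scopes is cut by $W$ with probability $1/2$. Since $mk\ge n/2$, we can fix $I$ so that $W$ cuts at least $n/108$ edges.

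Greedily select cut edges. After each selection, discard all edges that touch its endpoints or their neighbours. This removes at most 13 edges per step, including the selected one. We obtain a matching $Q$ of cut edges with $|Q|\ge n/1404\ge\kappa n$, such that no edge of $\Gamma$ joins two different edges of $Q$.

**Step 3: two suitable points.** Let $\phi(\mathbf x)$ be obtained by flipping both endpoints of every edge of $Q$ that agrees under $\mathbf x$. The map $\phi$ is an involution, so it preserves $\mu$.

Let $\mathcal A'$ consist of the points of $\mathcal A$ under which at least $|Q|/4$ edges of $Q$ agree. Under $\mu$, these edges agree independently with probability $1/2$. By Hoeffding's inequality,
$$\mu(\mathcal A')\ge e^{-2\gamma n}-e^{-\kappa n/8}\ge e^{-3\gamma n},$$
where we used $\kappa/8\ge3\gamma$ and $\gamma n\ge\gamma k\ge1$. Apply the fact above to $\phi(\mathcal A')$ and $\mathcal A$. It gives $\mathbf x\in\mathcal A'$ and $\mathbf y\in\mathcal A$ such that $\mathbf y$ and $\phi(\mathbf x)$ differ in at most $\sqrt{6\gamma}\,n\le\kappa n/24$ coordinates.

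**Step 4: the exchange.** Let $\mathbf x',\mathbf y'$ result from exchanging $\mathbf x$ and $\mathbf y$ on $W$. An edge $uv$ contributes $(1+x_ux_v)/2$ to $\alpha(\mathbf x)$, so
$$\Delta(\mathbf x,\mathbf y):=\alpha(\mathbf x)+\alpha(\mathbf y)-\alpha(\mathbf x')-\alpha(\mathbf y')=\frac12\sum_{uv\text{ cut by }W}(x_u-y_u)(x_v-y_v).$$
In $\Delta(\mathbf x,\phi(\mathbf x))$, only edges with both endpoints flipped contribute. By the choice of $Q$, these are exactly the agreeing edges of $Q$, and each contributes $2$. Thus $\Delta(\mathbf x,\phi(\mathbf x))\ge\kappa n/2$.

Changing one coordinate of the second argument changes $\Delta$ by at most $6$. Hence $\Delta(\mathbf x,\mathbf y)\ge\kappa n/4$, and Definition 3 gives
$$\ln\frac{f(\mathbf x)f(\mathbf y)}{f(\mathbf x')f(\mathbf y')}\ge\frac{\kappa\beta n}{4}-32\eta\beta n=\frac{\kappa\beta n}{8}.\tag{5}$$

On the other hand, the trees fixed for $\mathbf x$ and $\mathbf y$ both contain the nodes $\mathsf N_i$, $i\in I$. By Lemma 2 and $\mathbf x,\mathbf y\in\mathcal D$,
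$$\rho^2f(\mathbf x')f(\mathbf y')\ge V(\mathbf x')V(\mathbf y')\ge V(\mathbf x)V(\mathbf y)>\rho^2e^{-\kappa\beta n/8}f(\mathbf x)f(\mathbf y).$$
This contradicts (5). ∎

### A.6 Proof of Theorem 2

Put $B=\log T$ and $\sigma=sB/n$, so that $\Lambda=(n/B)\log\sigma$. For large $C$, the hypotheses give $1\le B\le n/C$ and $C\le\sigma\le s\le T$. We can therefore choose admissible $k$ and $p$ with
$$\frac{4B}{\gamma}\le k<\frac{8B}{\gamma}\le n,\qquad \frac18\log\sigma<p\le\frac14\log\sigma.\tag{6}$$
In particular, $p\le B\le k$.

Let $\mathcal S$ be the SPN of Proposition 1. Since $4^pn/k\le\sqrt\sigma\,n/B=s/\sqrt\sigma$, its size is $O(s/C+s/\sqrt C)$. This is at most $s$ for large $C$. Its coupling satisfies
$$\beta=\frac{\eta p}{k}\le\frac Bk\le\frac\gamma4,\qquad \beta n\ge\frac{\eta\gamma}{64}\Lambda.$$
Proposition 2 now gives the theorem with $c=\kappa\eta\gamma/1024$. ∎

### A.7 Proof of Theorem 3

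For every extension, $H(\mathbf Z\mid\mathbf X)\le\log|\mathbf{val}(\mathbf Z)|$. It therefore suffices to bound the latent bits from above and the entropy from below. Put $B=\log T$.

For the upper bound, apply Theorem 1 with $d=\lfloor B/2\rfloor$. The size is $O(T^{0.8}+T^{0.9})$, which is at most $T$ for large $C$. Also $B/3\le d\le B$, so the number of binary LVs is at most $(6n/B)\log(esB/n)\le12\Lambda$.

For the lower bound, take $\mathcal S$ from Theorem 2, and let $\mathcal S'$ be a selective extension of size at most $T$. By (2), $V_{\mathcal S'}\le\mathcal S$. So with probability at least $1-2^{-cn}$ over $\mathbf x$, every latent state has posterior probability at most $2^{-c\Lambda}$. For such $\mathbf x$, the posterior has entropy at least $c\Lambda$. Since $n\ge C$, choosing $C\ge1/c$ gives $H(\mathbf Z\mid\mathbf X)\ge c\Lambda/2$. ∎

### A.8 Proof of Corollary 1

In part 1, the hypotheses imply $n\ge C$, and hence $s\ge Cn$. Moreover, $\sqrt s\le s\log T/n\le s$. Thus $n/(2a)\le\Lambda\le n/a$, and Theorem 3 applies.

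In part 2, the lower bound follows from Theorem 3 with $n=\lfloor s/C\rfloor$. The upper bound follows for every $n$ from the second inequality of Theorem 1, with $d=\lfloor(a\log s)/2\rfloor$. ∎

### A.9 Proof of Theorem 4

Put $B=\log T$. For the upper bound, apply Theorem 1 with $s=O(nM^2)$ and $d=\lfloor B/2\rfloor$. The size is $O(T^{0.9})$, which is at most $T$ for large $C$. Since $M\ge B^2$, the number of binary LVs is
$$O\big((n/B)\log(M^2B)\big)=O(n\log M/B).$$

For the lower bound, choose $k$ as in (6), let the blocks be consecutive in time, and put $q=\lfloor(\log M)/10\rfloor$. For large $C$ we have $q\ge\eta^{-2}$. Draw $q$ independent uniform edges $e_1,\dots,e_q$ of $G_k$, and set
$$\psi(\mathbf x)=\prod_{i=1}^q\big(1+\eta\,\mathbf 1[e_i\text{ agrees under }\mathbf x]\big)\in[1,2^q].$$
Its mean is $(1+\eta r(\mathbf x))^q\ge1$, where $r(\mathbf x)$ is the fraction of agreeing edges of $G_k$.

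Let $\tilde h$ be the average of $J=2k4^q$ independent copies of $\psi$. By Hoeffding's inequality, $\tilde h(\mathbf x)$ differs from its mean by more than $1/2$ with probability at most $2e^{-k}$. As $2^k\cdot2e^{-k}<1$, we can fix the copies so that this happens for no assignment of the block. Then
$$|\ln\tilde h(\mathbf x)-q\eta\,r(\mathbf x)|\le q\eta^2+1\le2q\eta^2=3\eta\beta k,\qquad\text{where }\beta=\frac{2q\eta}{3k}.$$
Hence the product $f$ of the functions $\tilde h$ over all blocks is near-Ising with coupling $\beta$.

An HMM computes $f$ as follows. On entering a block, it selects one of the $J$ copies with weight $1/J$. It stores the values of the at most $2q$ RVs on which that copy depends. At the end of the block, it multiplies by the value of the copy and resets its state. Isolated vertices contribute a factor of $1$. The number of states is at most
$$J4^q=2k\,16^q=O(BM^{0.4})=O(M^{0.9}),$$
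which is at most $M$ for large $C$.

Finally, $\beta\le q/k\le B/k\le\gamma/4$ and $\beta n=\Omega(n\log M/B)$. Proposition 2 gives the entropy bound as in A.7. ∎

## References

[1] H. Poon and P. Domingos, "Sum-product networks: A new deep architecture," *UAI*, 2011.

[2] R. Peharz, R. Gens, F. Pernkopf, and P. Domingos, "On the latent variable interpretation in sum-product networks," *IEEE TPAMI*, 2017. arXiv:1601.06180.

[3] R. Peharz, R. Gens, and P. Domingos, "Learning selective sum-product networks," *ICML Workshop on Learning Tractable Probabilistic Models*, 2014.

[4] R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos, "On theoretical properties of sum-product networks," *AISTATS*, 2015.

[5] H. Zhao, P. Poupart, and G. Gordon, "A unified approach for learning the parameters of sum-product networks," *NIPS*, 2016.

[6] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky, "Knowledge compilation meets communication complexity," *IJCAI*, 2016.

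[7] A. Choi and A. Darwiche, "On relaxing determinism in arithmetic circuits," *ICML*, 2017.

[8] U. Oztok and A. Darwiche, "On compiling DNNFs without determinism," arXiv:1709.07092, 2017.

[9] A. Shih, G. Van den Broeck, P. Beame, and A. Amarilli, "Smoothing structured decomposable circuits," *NeurIPS*, 2019.

[10] D. Conaty, D. D. Mauá, and C. P. de Campos, "Approximation complexity of maximum a posteriori inference in sum-product networks," *UAI*, 2017.

[11] J. Mei, Y. Jiang, and K. Tu, "Maximum a posteriori inference in sum-product networks," *AAAI*, 2018.

[12] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff, "Fast parallel computation of polynomials using few processors," *SIAM J. Comput.*, 1983.

[13] M. Kumar, R. Oliveira, and R. Saptharishi, "Towards optimal depth reductions for syntactically multilinear circuits," *ICALP*, 2019.

[14] M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings," *J. ACM*, 1982.

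[15] S. Jukna and H. Seiwert, "Approximation limitations of pure dynamic programming," *SIAM J. Comput.*, 2020.

[16] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky, "Expander CNFs have exponential DNNF size," arXiv:1411.1995, 2014.

[17] J. Brody, A. Chakrabarti, O. Regev, T. Vidick, and R. de Wolf, "Better gap-Hamming lower bounds via better round elimination," *RANDOM*, 2010.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, 2015.

[19] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, 1985.

[20] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
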